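\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tcolorbox}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}

\title{Limits of specialization under the network manipulation algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many different network states can be sustained by organizations which have the same payoff and follow the network manipulation algorithm of M\"uller and Shikhman. For logit agents we give the exact answer on every network. It is governed by a ratio $\gamma$ between the responsiveness of agents and the conservatism of organizations. Among any $r$ organizations, each iteration multiplies the geometric mean of the mutual distances by at most $\gamma/r$. No convexity of the potential is needed. We characterize all equilibrium market shares by an inequality for their logarithmic means. Fewer than $\gamma$ organizations can all specialize. Once their number reaches $\gamma$, fewer than $1+\gamma/2$ states survive, and further entry eventually leaves one. The merging estimate extends to inexact steps, unequal payoffs and general IID errors. For probit agents the largest number of states is asymptotically $\gamma\sqrt{2\ln\gamma}$.
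\end{abstract}

\section{Introduction}

A market for influence may have many suppliers and yet offer few different products. A model of such a market is due to M\"uller and Shikhman \cite{ms}. Each of $K$ organizations feeds a starting distribution into a Markov chain with transition matrix $M$, which runs for $t$ periods. Each of $N$ agents compares the resulting network states with an aspired one and chooses an organization, subject to random errors. The organizations then move towards their clients, as far as their own payoffs allow. For logit agents with error scale $\mu$ and weighted payoffs with concavity parameter $\alpha$, put
\[
\gamma=\frac{N}{\alpha\mu}.
\]
By \cite{ms}, the exact process converges if $\gamma<\kappa(M)^{-2t}$, where $\kappa(M)$ is the condition number.

This leaves open what the resulting market looks like. An organization which is slightly closer to some agents is chosen more often by them, and so moves closer still. Even identical organizations may therefore specialize. \emph{How many different network states can they sustain?} We call this number the variety. It has a direct meaning in the applications of the model:
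\begin{itemize}
\item[] {\bf Influencers.} It counts the different campaigns among which an advertiser can actually choose.
\item[] {\bf Search engines.} It tells whether additional competitors lead to additional rankings or to copies of the existing ones.
\item[] {\bf Soft clustering.} In Nesterov's electoral model \cite{nesterov}, on which \cite{ms} builds, it is the number of distinct centers returned when all $K$ centers are regularized alike.
\end{itemize}

The closest earlier results concern the boundary between one outcome and several. The conditions in \cite{nesterov,ms} make the iteration a contraction, so identical organizations all end at the same state. For affine logit systems, Wang \cite{wang} recently obtained the sharp constant $2$ in the corresponding contraction condition. De Palma, Ginsburgh, Papageorgiou and Thisse \cite{palma} show that firms locate at the center of the market if tastes are sufficiently heterogeneous. In deterministic annealing, a local analysis gives the data-dependent temperature at which a cluster splits \cite{rose}. For the mean-field Potts model, which corresponds to a one-dimensional instance with a quadratic payoff, the point where asymmetric equilibria appear is known exactly \cite{cuff}. A bound which is independent of the number of competitors recalls the finiteness property of Shaked and Sutton \cite{shaked}. There, however, price competition drives firms out, whereas here every organization keeps a positive share. To our knowledge, no bound on the variety other than $K$ was known once specialization is possible.

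We outline the results and the idea behind them. Instead of comparing two trajectories, we compare $r$ organizations along one trajectory. Two of them can drift apart only if they hold a large enough part of the market, and this cannot be true of all pairs at once. Hence the \emph{product} of their mutual distances contracts, although single distances may grow (Theorem \ref{thm:merge}). For logit agents we then find all equilibrium vectors of market shares (Theorem \ref{thm:shares}). It follows that the exact threshold for variety $r$ is
\[
\gamma_r=\min_{0\le z\le d/\mu}\left[(r-1)z+\frac{Kz}{e^z-1}\right],
\]
where $d$ is the largest distance between two columns of $M^t$ (Theorem \ref{thm:variety}). For $\gamma<\gamma_r$, no aspired states and no common payoff produce $r$ states. For $\gamma>\gamma_r$, some do, on the given network. For all log-concave error densities we determine the threshold, optimized over $K$, within a factor of two, and for probit agents asymptotically exactly (Theorem \ref{thm:logconcave}).

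{\bf Notation.} The components of a vector $x$ are $x^{(j)}$, the coordinate vectors are $e_j$, and $\Delta_n$ is the standard simplex in $\R^n$. We write $\|\cdot\|$ for the Euclidean norm. If $\phi$ is $\alpha$-strongly convex on a convex set and has the minimizer $x^*$ there, then
\begin{equation}\label{eq:growth}
\phi(x)\ge\phi(x^*)+\frac{\alpha}{2}\|x-x^*\|^2,
\end{equation}
and likewise for other norms. The logarithmic mean of $a,b>0$ is
\[
L(a,b)=\int_0^1a^\theta b^{1-\theta}\,d\theta .
\]
It is strictly increasing in both arguments and satisfies
\begin{equation}\label{eq:L}
b-a=L(a,b)\ln\frac ba,\qquad L(a,a)=a,\qquad L(a,b)\le\frac{a+b}{2}.
\end{equation}

\section{Manipulation Model}

We recall the model of \cite{ms} and define the variety. Throughout, $K\ge2$.

\subsection{Interaction network}

Let $M$ be a column stochastic $(n\times n)$-matrix. A starting distribution $x\in\Delta_n$ leads to the state $y=M^tx$. The set of reachable states and its diameter are
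\[
Q=M^t\Delta_n,\qquad d=\max_{j,j'}\|M^t(e_j-e_{j'})\|.
\]
We exclude the trivial case $d=0$. Agents and organizations care only about states, so we work with $Y=(y_1,\ldots,y_K)\in Q^K$. If $M$ is regular, as assumed for the convergence analysis in \cite{ms}, states and starting distributions correspond one-to-one. We shall not need regularity.

\subsection{Agents}

Agent $i$ has an aspired state $v_i\in\Delta_n$. She picks the organization $k$ which maximizes $u_i^{(k)}+\epsilon_i^{(k)}$, where $u_i^{(k)}=-\|v_i-y_k\|$ and $\epsilon_i^{(k)}$ is a random error. The triangle inequality gives
\begin{equation}\label{eq:lip}
|u_i^{(k)}-u_i^{(m)}|\le\|y_k-y_m\|\le d.
\end{equation}
Since we study differences that arise within the market, the errors should not favor any organization.

\begin{ass}
The errors $\epsilon_i^{(1)},\ldots,\epsilon_i^{(K)}$ are IID with zero mean and distribution function $F_i$. Their density $\varphi_i$ is positive, continuous, and attains its maximum.
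\end{ass}

With $E_i(u)=\E\max_k(u^{(k)}+\epsilon_i^{(k)})$, the choice probabilities are $p_i(Y)=\nabla E_i(u_i)$. They minimize $E_i^*(p)-\la u_i,p\ra$ over $\Delta_K$, where $E_i^*$ is the convex conjugate. The latter is continuous on $\Delta_K$ and strongly convex w.r.t.\ $\|\cdot\|_1$ with parameter $1/(2K(K-1)\max\varphi_i)$, see \cite[Theorem 1, Corollary 3]{prox}. Let $\beta>0$ be any convexity parameter valid for all $i$. The market share of organization $k$ is
\[
s_k=\frac1N\sum_{i=1}^Np_i^{(k)}(Y).
\]
By the \emph{logit case} we mean that all errors are Gumbel with the same scale $\mu$. Then $E_i(u)=\mu\ln\sum_ke^{u^{(k)}/\mu}$, and we may take $\beta=\mu$.

In general, we fix continuous concave functions $I_i:[0,1]\to\R_+$ with
\begin{equation}\label{eq:profile}
\varphi_i(z)\le I_i(1-F_i(z)),\qquad z\in\R.
\end{equation}
A constant always works. If $\varphi_i$ is log-concave, we define $I_i$ by equality in \eqref{eq:profile} and $I_i(0)=I_i(1)=0$. This function, familiar from isoperimetry \cite{bobkov}, is concave because $I_i'(1-F_i(z))=-(\ln\varphi_i)'(z)$ almost everywhere.

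\subsection{Organizations}

Organization $k$ has a $\tau_k$-strongly concave payoff $\pi_k$ with weight $1/\eta_k$. We use the cost $f_k=-\pi_k/\eta_k$ and put $\alpha=\min_k\tau_k/\eta_k$.

\begin{ass}\label{ass:cost}
The costs $f_k$ are continuous and $\alpha$-strongly convex on $Q$.
\end{ass}

The response to a choice matrix $P=(p_1,\ldots,p_N)\in\Delta_K^N$ is
\begin{equation}\label{eq:response}
y_k(P)=\arg\min_{y\in Q}\left\{f_k(y)+\sum_{i=1}^Np_i^{(k)}\|v_i-y\|\right\}.
\end{equation}
Let $\rho\in[0,\infty]$ be the smallest number such that all differences $f_k-f_m$ are $\alpha\rho$-Lipschitz on $Q$. A common cost gives $\rho=0$. The costs $f_k(y)=\frac\alpha2\|y-c_k\|^2$ give $\rho\le\max_{k,m}\|c_k-c_m\|$.

\subsection{Network manipulation algorithm}

Agents and organizations alternately minimize the potential
\[
\Phi(Y,P)=\sum_{k=1}^Kf_k(y_k)+\sum_{k=1}^K\sum_{i=1}^Np_i^{(k)}\|v_i-y_k\|+\sum_{i=1}^NE_i^*(p_i).
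\]
\begin{tcolorbox}
Take $Y_0\in Q^K$. For $\ell=0,1,\ldots$ select $P_{\ell+1}\in\Delta_K^N$ and $Y_{\ell+1}\in Q^K$ with
\begin{align*}
\Phi(Y_\ell,P_{\ell+1})&\le\min_P\Phi(Y_\ell,P)+\delta_1,\\
\Phi(Y_{\ell+1},P_{\ell+1})&\le\min_Y\Phi(Y,P_{\ell+1})+\delta_2.
\end{align*}
\end{tcolorbox}
The inexact solutions of \cite[Definition 1]{ms} satisfy these inequalities. For $\delta_1=\delta_2=0$ we call the algorithm exact and write $Y_{\ell+1}=T(Y_\ell)$.

\begin{dfn}
An equilibrium is a fixed point $Y$ of $T$. It is attracting if $T$ maps a neighborhood of $Y$ in $Q^K$ to $Y$. Its variety is the number of distinct states among $y_1,\ldots,y_K$. For fixed $M$, $t$, $N$, $\alpha$ and error distributions, $V(K)$ denotes the largest variety of an equilibrium, over all aspired states and all common costs satisfying Assumption \ref{ass:cost}.
\end{dfn}

\section{Merging under inexact alternating minimization}

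In this section the parameters are unrestricted, so $\Phi$ need not be convex. We begin with the step of the organizations.

\begin{lem}\label{lem:response}
For all $P,\bar P\in\Delta_K^N$ and all $k,m$ we have
\[
\|y_k(P)-y_m(\bar P)\|\le\rho+\frac1\alpha\sum_{i=1}^N|p_i^{(k)}-\bar p_i^{(m)}|.
\]
For $k=m$ the term $\rho$ can be omitted.
\end{lem}
\begin{proof}
Let $\phi,\bar\phi$ be the two objectives in \eqref{eq:response} and $y,\bar y$ their minimizers. Adding \eqref{eq:growth} for both gives
\[
\alpha\|y-\bar y\|^2\le(\phi-\bar\phi)(\bar y)-(\phi-\bar\phi)(y).
\]
The function $\phi-\bar\phi$ is Lipschitz with modulus $\alpha\rho+\sum_i|p_i^{(k)}-\bar p_i^{(m)}|$. For $k=m$ the costs cancel.
\end{proof}

The following standard argument shows that results on equilibria describe the long run of every exact trajectory.

\begin{lem}\label{lem:limit}
Every limit point of the exact algorithm is an equilibrium.
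\end{lem}
\begin{proof}
By \eqref{eq:growth},
\[
\Phi(Y_{\ell+1},P_{\ell+2})\le\Phi(Y_{\ell+1},P_{\ell+1})\le\Phi(Y_\ell,P_{\ell+1})-\frac\alpha2\sum_k\|y_{k,\ell+1}-y_{k,\ell}\|^2.
\]
As $\Phi$ is bounded, $T(Y_\ell)-Y_\ell\to0$. Moreover, $T$ is continuous by Lemma \ref{lem:response} and the continuity of the choice probabilities.
\end{proof}

Next, we estimate how differently the agents treat two organizations.

\begin{lem}\label{lem:logit}
In the logit case, the probabilities $p_i=p_i(Y)$ satisfy
\[
\frac1\alpha\sum_{i=1}^N|p_i^{(k)}-p_i^{(m)}|\le\frac\gamma N\sum_{i=1}^NL(p_i^{(k)},p_i^{(m)})\,\|y_k-y_m\|
\]
and
\begin{equation}\label{eq:holder}
\frac1N\sum_{i=1}^NL(p_i^{(k)},p_i^{(m)})\le L(s_k,s_m).
\end{equation}
Equality in \eqref{eq:holder} implies that $p_i^{(k)}/p_i^{(m)}=s_k/s_m$ for all $i$.
\end{lem}
\begin{proof}
We have $\ln(p_i^{(k)}/p_i^{(m)})=(u_i^{(k)}-u_i^{(m)})/\mu$, so the first claim follows from \eqref{eq:L} and \eqref{eq:lip}. H\"older's inequality gives
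\[
\frac1N\sum_i(p_i^{(k)})^\theta(p_i^{(m)})^{1-\theta}\le s_k^\theta s_m^{1-\theta},
\]
and integration over $\theta$ gives \eqref{eq:holder}. If \eqref{eq:holder} is an equality, then by continuity equality holds at $\theta=1/2$. This is the equality case of the Cauchy--Schwarz inequality.
\end{proof}

For general errors there is no formula for $p^{(k)}/p^{(m)}$. The role of the shares is taken by the probabilities of winning when the rival is absent.

\begin{lem}\label{lem:iid}
Fix an agent, omit her index, and let $u\in\R^K$, $p=\nabla E(u)$, $k\ne m$. Let $p^{(k|m)}$ be the probability that $k$ is chosen after $m$ has been removed, and put
\[
w_{km}=\frac{p^{(k|m)}+p^{(m|k)}}2,\qquad J(w)=(1+w)\,I\!\left(\frac w{1+w}\right).
\]
Then $J$ is concave and nondecreasing on $\R_+$, and
\[
|p^{(k)}-p^{(m)}|\le J(w_{km})\,|u^{(k)}-u^{(m)}|.
\]
\end{lem}
\begin{proof}
The function $J$ is the perspective of $I$ along a line, hence concave. A nonnegative concave function on $\R_+$ is nondecreasing.

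By symmetry we may assume $D=u^{(k)}-u^{(m)}>0$. Exchanging $\epsilon^{(k)}$ and $\epsilon^{(m)}$ shows $p^{(k)}\ge p^{(m)}$. Define
\[
a(z)=1-F(z-u^{(k)}),\quad b(z)=1-F(z-u^{(m)}),\quad g=a-b>0,\quad w=\frac{a+b}2.
\]
The Cauchy--Schwarz inequality, \eqref{eq:profile} and the concavity of $I$ yield, at every $z$,
\[
g^2=\left(\int_{z-u^{(k)}}^{z-u^{(m)}}\varphi\right)^2\le D\int_{z-u^{(k)}}^{z-u^{(m)}}\varphi^2\le D\int_b^aI\le D\,g\,I(w).
\]
Thus $g\le D\,I(w)$.

We condition on $R=\max_{j\ne k,m}(u^{(j)}+\epsilon^{(j)})$ and put $W=w(R)$. For $K=2$ this means $R=-\infty$ and $W=1$. The conditional probabilities of choosing $k$ and $m$ differ by
\[
\int_R^\infty\bigl[-a'(1-b)+b'(1-a)\bigr]dz=\int_R^\infty\bigl[-\bigl(g(1-w)\bigr)'-2gw'\bigr]dz.
\]
Since $g$ and $w$ vanish at $+\infty$ and $w'\le0$, this equals
\begin{align*}
g(R)(1-W)+2\int_R^\infty g\,(-w')\,dz
&\le D\left[(1-W)I(W)+2\int_0^WI\right]\\
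&\le D\bigl[(1-W)I(W)+2W\,I(W/2)\bigr]\\
&\le D\,J(W).
\end{align*}
The last two steps use the concavity of $I$, the final one with weights $\frac{1-W}{1+W}$ and $\frac{2W}{1+W}$. Finally, $\E\,a(R)=p^{(k|m)}$ and $\E\,b(R)=p^{(m|k)}$. Hence $\E W=w_{km}$, and Jensen's inequality for $J$ completes the proof.
\end{proof}

The coefficients in both lemmas may be large for a single pair, but they are small on average. For $r\ge2$ we put
\begin{equation}\label{eq:lambda}
\lambda_r=\frac{r}{(r-1)\,\alpha}\sum_{i=1}^NI_i\!\left(\frac1r\right).
\end{equation}

\begin{prop}\label{prop:average}
For every $Y\in Q^K$ there are numbers $A_{km}=A_{mk}\ge0$ such that
\[
\frac1\alpha\sum_{i=1}^N|p_i^{(k)}(Y)-p_i^{(m)}(Y)|\le A_{km}\|y_k-y_m\|,\qquad k\ne m,
\]
and whose arithmetic mean over the pairs within any set of $r\ge2$ organizations is at most $\lambda_r$. In the logit case this holds with $A_{km}=\gamma L(s_k,s_m)$ and with $\gamma/r$ in place of $\lambda_r$.
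\end{prop}
\begin{proof}
By Lemma \ref{lem:iid} and \eqref{eq:lip} we can take $A_{km}=\frac1\alpha\sum_iJ_i(w_{i,km})$. Let $\cR$ have $r$ elements. For each $m$ we have $\sum_{k\ne m}p_i^{(k|m)}=1$. So the sum of $w_{i,km}$ over the $\binom r2$ pairs in $\cR$ is at most $r/2$, and the mean is at most $1/(r-1)$. As $J_i$ is concave and nondecreasing, the mean of $J_i(w_{i,km})$ is at most
\[
J_i\!\left(\frac1{r-1}\right)=\frac r{r-1}I_i\!\left(\frac1r\right).
\]
In the logit case we use Lemma \ref{lem:logit}. By \eqref{eq:L}, the mean of $L(s_k,s_m)$ is at most $\frac1r\sum_{k\in\cR}s_k\le\frac1r$.
\end{proof}

We arrive at the main result of this section. For a set $\cR$ of $r\ge2$ organizations, consider the geometric mean of their distances, as in Fekete's definition of the transfinite diameter:
\[
\Gamma_\cR(Y)=\Bigl(\prod_{k,m\in\cR,\ k<m}\|y_k-y_m\|\Bigr)^{1/\binom r2}.
\]

\begin{thm}\label{thm:merge}
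Let $\cR$ be any set of $r\ge2$ organizations.
\begin{itemize}
\item[(i)] If $\rho=0$, then $\Gamma_\cR(T(Y))\le\lambda_r\,\Gamma_\cR(Y)$ for all $Y\in Q^K$.
\item[(ii)] For any finite $\rho$ and any $\delta_1,\delta_2\ge0$, the iterates satisfy
\[
\min_{k,m\in\cR,\ k\ne m}\|y_{k,\ell}-y_{m,\ell}\|\le\lambda_r^j\,d+\omega\sum_{\nu=0}^{j-1}\lambda_2^\nu,\qquad 0\le j\le\ell,
\]
where
\[
\omega=\rho+\frac1\alpha\sqrt{\frac{2N\delta_1}\beta}+2\sqrt{\frac{\delta_2}\alpha}.
\]
\end{itemize}
In the logit case, $\lambda_r$ and $\lambda_2$ can be replaced by $\gamma/r$ and $\gamma/2$.
\end{thm}
\begin{proof}
Inequality \eqref{eq:growth}, applied to the two subproblems, gives
\[
\sum_i\|p_{i,\ell+1}-p_i(Y_\ell)\|_1^2\le\frac{2\delta_1}\beta,\qquad
\sum_k\|y_{k,\ell+1}-y_k(P_{\ell+1})\|^2\le\frac{2\delta_2}\alpha.
\]
Hence the deviations of all agents add up to at most $\sqrt{2N\delta_1/\beta}$, and those of two organizations to at most $2\sqrt{\delta_2/\alpha}$. With Lemma \ref{lem:response} and Proposition \ref{prop:average} we obtain
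\begin{equation}\label{eq:step}
\|y_{k,\ell+1}-y_{m,\ell+1}\|\le A_{km}(Y_\ell)\,\|y_{k,\ell}-y_{m,\ell}\|+\omega.
\end{equation}
The geometric mean of $A_{km}(Y_\ell)$ over the pairs in $\cR$ does not exceed the arithmetic mean, so it is at most $\lambda_r$. For $\omega=0$, multiplying \eqref{eq:step} over these pairs proves (i).

For (ii), the products $\prod_{\nu=\ell-j}^{\ell-1}A_{km}(Y_\nu)$ have geometric mean at most $\lambda_r^j$. So for some pair the product is at most $\lambda_r^j$. We iterate \eqref{eq:step} for this pair from step $\ell-j$ on. In the error terms we use $A_{km}\le\lambda_2$, which is the case $r=2$ of Proposition \ref{prop:average}.
\end{proof}

Suppose that $\lambda_r<1<\lambda_2$. Choosing $j=\lceil\ln(d/\omega)/\ln(\lambda_2/\lambda_r)\rceil$ for $0<\omega<d$ makes the bound in (ii) of order $\omega^\theta$, where $\theta=\ln(1/\lambda_r)/\ln(\lambda_2/\lambda_r)$. Thus, at every iteration $\ell\ge j$, any $r$ organizations include two at distance $O(\omega^\theta)$, whether or not the algorithm converges.

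At an equilibrium, \eqref{eq:step} becomes
\begin{equation}\label{eq:equil}
(1-A_{km})\,\|y_k-y_m\|\le\rho.
\end{equation}

\section{Variety Analysis}

We now show that these estimates can be attained. The required instances exist on every network.

\begin{lem}\label{lem:real}
Let $\xi=(\xi_1,\ldots,\xi_K)\in[0,d]^K$ and $(q_1,\ldots,q_K)=\sum_i\nabla E_i(\xi)$. Suppose that
\begin{equation}\label{eq:slope}
q_k-q_m\ge\alpha(\xi_k-\xi_m)\quad\text{whenever }\xi_k>\xi_m.
\end{equation}
Then, for suitable aspired states and a common cost, there is an equilibrium with $\|y_k-y_m\|=|\xi_k-\xi_m|$ and $s_k=q_k/N$. If the inequalities in \eqref{eq:slope} are strict, it can be made attracting.
\end{lem}
\begin{proof}
Choose $y^-,y^+\in Q$ at distance $d$ and put
\[
y(z)=y^-+\frac zd(y^+-y^-),\qquad\zeta(y)=\frac1d\la y-y^-,y^+-y^-\ra.
\]
For $y\in Q$ we have
\begin{equation}\label{eq:proj}
\zeta(y)\le\|y-y^-\|\le d,\qquad d-\zeta(y)\le\|y^+-y\|\le d.
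\end{equation}
So $\zeta(y)\in[0,d]$ and $y(\zeta(y))\in Q$. Let $v_i=y^+$ for all $i$, and take the $\alpha$-strongly convex cost
\begin{equation}\label{eq:cost}
f(y)=\frac\alpha2\|y-y^-\|^2+h(\zeta(y))
\end{equation}
with a convex function $h$. By \eqref{eq:proj}, replacing $y$ with $y(\zeta(y))$ does not increase the objective in \eqref{eq:response}. Therefore the response to the total demand $q=\sum_ip_i^{(k)}$ is $y(z)$, where $z$ minimizes $\frac\alpha2z^2+h(z)-qz$ over $[0,d]$. For this it suffices that $z\in[0,d]$ and $q-\alpha z\in\partial h(z)$.

Let $z_1<\dots<z_r$ be the distinct values among the $\xi_k$. By the symmetry of the errors, $q_k-\alpha\xi_k$ has the same value $c_j$ for all $k$ with $\xi_k=z_j$. By \eqref{eq:slope}, $c_1\le\dots\le c_r$. Let $h$ be continuous and piecewise linear with breakpoints $z_1,\ldots,z_r$ and successive slopes
\[
c_1-1,\quad\frac{c_1+c_2}2,\quad\ldots,\quad\frac{c_{r-1}+c_r}2,\quad c_r+1.
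\]
Then $h$ is convex and $c_j\in\partial h(z_j)$. At $y_k=y(\xi_k)$ the utilities are $\xi_k-d$, so the demands are $q_k$ and we have an equilibrium. In the strict case $c_j$ is interior to $\partial h(z_j)$. Small changes of the demands then leave all responses unchanged.
\end{proof}

In the logit case, \eqref{eq:L} gives
\begin{equation}\label{eq:logitslope}
q_k-q_m=\gamma L(s_k,s_m)\cdot\alpha(\xi_k-\xi_m),\qquad s=q/N.
\end{equation}
The sufficient condition \eqref{eq:slope} thus coincides with the necessary condition coming from \eqref{eq:equil}.

\begin{thm}\label{thm:shares}
Consider the logit case on a given network. A vector $s\in\Delta_K$ is the vector of market shares of an equilibrium, for some aspired states and some common cost, if and only if
\[
\max_ks_k\le e^{d/\mu}\min_ks_k\qquad\text{and}\qquad L(s_k,s_m)\ge\frac1\gamma\quad\text{whenever }s_k\ne s_m.
\]
\end{thm}
\begin{proof}
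By \eqref{eq:lip}, $p_i^{(k)}\le e^{d/\mu}p_i^{(m)}$, which gives the first condition. If $s_k\ne s_m$, then $y_k\ne y_m$, and \eqref{eq:equil} with $\rho=0$ gives the second. Conversely, put $\xi_k=\mu\ln(s_k/\min_ms_m)\in[0,d]$. Then $q=Ns$, and Lemma \ref{lem:real} applies by \eqref{eq:logitslope}.
\end{proof}

This characterization leads to the answer to our question. For $2\le r\le K$ define
\[
H_r(z)=(r-1)z+\frac{Kz}{e^z-1},\quad H_r(0)=K,\qquad\gamma_r=\min_{0\le z\le d/\mu}H_r(z).
\]
For $0<a\le b$, \eqref{eq:L} yields the identity
\begin{equation}\label{eq:identity}
(r-1)\,b+(K-r+1)\,a=L(a,b)\,H_r\!\left(\ln\frac ba\right).
\end{equation}

\begin{thm}\label{thm:variety}
Consider the logit case on a given network, and let $2\le r\le K$.
\begin{itemize}
\item[(i)] Let $\gamma<\gamma_r$. For arbitrary aspired states and costs, every equilibrium, numbered so that $s_1\ge\dots\ge s_K$, satisfies
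\[
\|y_k-y_K\|\le\frac{\rho}{1-\gamma/\gamma_r}\qquad\text{for all }k\ge r-1.
\]
With a common cost, all but at most $r-2$ organizations thus offer the same state, and $V(K)<r$.
\item[(ii)] Let $\gamma>\gamma_r$. Then some aspired states and some common cost admit an attracting equilibrium of variety $r$.
\item[(iii)] Let $\gamma=\gamma_r$. Then $V(K)\ge r$ if and only if $r=2$ and $K\ge3$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Put $a=s_K$, $b=s_{r-1}$ and $z=\ln(b/a)$. By \eqref{eq:lip}, $z\in[0,d/\mu]$. The ordering of the shares and \eqref{eq:identity} give
\begin{equation}\label{eq:chain}
1\ge(r-1)\,b+(K-r+1)\,a=L(a,b)H_r(z)\ge L(a,b)\,\gamma_r.
\end{equation}
For $r-1\le k<K$ it follows that $A_{kK}=\gamma L(s_k,s_K)\le\gamma/\gamma_r$. Now apply \eqref{eq:equil}.

(ii) Choose $z\in(0,d/\mu)$ with $H_r(z)<\gamma$. Let $\xi_k=\mu z$ for $k\le r-1$ and $\xi_k=0$ otherwise. The corresponding logit probabilities take two values $b>a$. By \eqref{eq:identity},
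\[
L(b,b)>L(a,b)=\frac1{H_r(z)}>\frac1\gamma.
\]
Perturb $\xi_1,\ldots,\xi_{r-1}$ slightly, so that they become distinct. By continuity, $L(s_k,s_m)>1/\gamma$ whenever $\xi_k\ne\xi_m$. By \eqref{eq:logitslope}, Lemma \ref{lem:real} applies with strict inequalities.

(iii) Take an equilibrium with a common cost and variety at least $r$, and keep the notation of (i). The set $S=\{k:y_k\ne y_K\}$ has at least $r-1$ elements. By Lemmas \ref{lem:response} and \ref{lem:logit},
\begin{equation}\label{eq:tight}
\frac1{\gamma_r}\le\frac1N\sum_iL(p_i^{(k)},p_i^{(K)})\le L(s_k,a),\qquad k\in S.
\end{equation}
Some $k\in S$ has $k\ge r-1$, so $L(a,b)\ge1/\gamma_r$. Hence \eqref{eq:chain} holds with equality throughout. In particular, $s_1=b$, $L(a,b)=1/\gamma_r$ and $H_r(z)=\gamma_r$.

For every $k\in S$ we now have $s_k\le b$, so \eqref{eq:tight} forces $s_k=b$ and equality in \eqref{eq:holder}. Thus $p_i^{(k)}=e^zp_i^{(K)}$ for all $i$ and all $k\in S$. By Lemma \ref{lem:response}, all members of $S$ offer the same state, whence $r=2$. The same lemma gives $z>0$, since their state differs from $y_K$. For $K=2$ this is impossible, because then $H_2(z)=z\coth(z/2)>2=H_2(0)$.

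Conversely, let $r=2$ and $K\ge3$. Then $H_2'(0)=1-K/2<0$, so $\gamma_2$ is attained at some $z>0$. The vector $(b,a,\ldots,a)\in\Delta_K$ with $b=e^za$ has $L(a,b)=1/\gamma$ by \eqref{eq:identity}. Theorem \ref{thm:shares} provides the equilibrium.
\end{proof}

\begin{cor}\label{cor:entry}
In the logit case the following holds on every network.
\begin{itemize}
\item[(i)] If $K<\gamma$, then $V(K)=K$.
\item[(ii)] In the range $K\ge\gamma$, the function $V$ is nonincreasing and $V(K)<1+\gamma/2$.
\item[(iii)] If $\gamma<\gamma_2$, and in particular if $\gamma<1+\ln K$, the exact algorithm with a common cost converges from every start to its unique equilibrium. If $\gamma>\gamma_2$, uniqueness fails for some instance with a common cost.
\end{itemize}
\end{cor}
\begin{proof}
Claim (i) follows from $\gamma_K\le H_K(0)=K$.

For (ii), let $r=V(K)\ge2$. By Theorem \ref{thm:variety} and the proof of its part (iii), $H_r(z)\le\gamma$ for some $z>0$. Since $K\ge\gamma$ and $z/(e^z-1)>1-z/2$, we get $\gamma>(r-1)z+\gamma(1-z/2)$, that is, $r<1+\gamma/2$. If $r=V(K+1)\ge2$, this bound gives $r\le K$. As $\gamma_r$ increases strictly with the number of organizations, $V(K)\ge r$.

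For (iii), note that $H_2(z)\ge z+Ke^{-z}\ge1+\ln K$. There is always exactly one equilibrium of variety one. Its state minimizes $f(y)+\frac1K\sum_i\|v_i-y\|$. For $\gamma<\gamma_2$ there is no other equilibrium, and Lemma \ref{lem:limit} gives convergence by compactness. For $\gamma>\gamma_2$, Theorem \ref{thm:variety}(ii) gives a second one.
\end{proof}

\begin{remark}
The inequality $\gamma>\gamma_r$ is equivalent to
\[
K<\sup_{0<z\le d/\mu}\bigl(\gamma-(r-1)z\bigr)\frac{e^z-1}z.
\]
For $\gamma=10$ and $d\ge9\mu$, the right-hand side is approximately $906.3$, $27.7$, $12.9$ and $10.4$ for $r=2,3,4,5$. This gives:
\begin{center}
\begin{tabular}{c|cccccc}
$K$&$2$--$9$&$10$&$11$--$12$&$13$--$27$&$28$--$906$&$\ge907$\\\hline
$V(K)$&$K$&$5$&$4$&$3$&$2$&$1$
\end{tabular}
\end{center}
The equation $H_2(z)=\gamma$ is the mean-field equation of the Potts model with $K$ colors. The minimum of $H_2$ over $\R_+$ is its spinodal point, equal to $2\beta_s(K)$ in the notation of \cite{cuff}. The case $r=2$ thus says that no network, aspired states or common payoff break the symmetry earlier than the Potts model does.
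\end{remark}

\begin{remark}
Two smooth choices of $h$ in \eqref{eq:cost} give further sharpness statements in the logit case.

First, let $K=r$ and $h(z)=(N/K-\alpha d/2)z$. For states $y(\xi_k)$ near $y(d/2)$, one exact step multiplies $\xi_k-\xi_m$ by $\gamma L(s_k,s_m)$, see \eqref{eq:logitslope}. This factor tends to $\gamma/r$ as all $\xi_k\to d/2$. So the rate in Theorem \ref{thm:merge}(i) cannot be improved.

Second, let $K<Z<\min\{\gamma,Ke^{d/\mu}\}$ and $h(z)=\frac{N\mu}Ze^{z/\mu}-\frac\alpha2z^2$, which is convex on $\R_+$. With $B=\sum_ke^{\zeta(y_k)/\mu}$, \eqref{eq:proj} gives
\[
\min_P\Phi(Y,P)\ge N\mu\left(B/Z-\ln B\right)+Nd,
\]
with equality if all $y_k$ lie on the segment $[y^-,y^+]$. Every such configuration with $B=Z$ is therefore optimal, and some of them consist of $K$ distinct states. Hence, for $K<\gamma$, variety $K$ occurs even at a global minimizer of the potential.
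\end{remark}

It remains to treat other discrete choice models. Besides $\lambda_r$ from \eqref{eq:lambda} we use
\[
\underline\lambda_r=\frac r\alpha\sum_{i=1}^N\int_\R\varphi_i^2\,F_i^{r-2}.
\]
The same integral determines the markup in the symmetric oligopoly of Perloff and Salop \cite{perloff}. Its asymptotics are studied in \cite{gabaix}.

\begin{thm}\label{thm:logconcave}
Let all densities $\varphi_i$ be log-concave. On every network the following holds.
\begin{itemize}
\item[(i)] If $\lambda_r<1$, then $V(K)<r$ for all $K$. This is the case for all large $r$.
\item[(ii)] If $\underline\lambda_r>1$, then $V(r)=r$. Moreover, $\lambda_r/2\le\underline\lambda_r\le\lambda_r$.
\item[(iii)] $V(K)=1$ for all sufficiently large $K$.
\item[(iv)] If all errors are normal with variance $\sigma^2$, and $\gamma=N/(\alpha\sigma)$, then
\[
\max_KV(K)=(1+o(1))\,\gamma\sqrt{2\ln\gamma}\qquad\text{as }\gamma\to\infty.
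\]
\end{itemize}
\end{thm}
\begin{proof}
(i) At an equilibrium, Theorem \ref{thm:merge}(i) forces $\Gamma_\cR=0$ for every set $\cR$ of size $r$. Since $I_i(0)=0$, we have $\lambda_r\to0$.

(ii) Let $K=r$ and $\xi_k=ck$ with small $c>0$. The densities are bounded, so we may differentiate in $c$ under the integral:
\[
q_k=\sum_i\int_\R\varphi_i(z)\prod_{j\ne k}F_i\bigl(z+c(k-j)\bigr)dz
=\frac Nr+\alpha\underline\lambda_r\,c\left(k-\frac{r+1}2\right)+o(c).
\]
If $\underline\lambda_r>1$, then \eqref{eq:slope} holds strictly for small $c$, and Lemma \ref{lem:real} applies.

Let $W$ have the density $(r-1)(1-w)^{r-2}$ on $[0,1]$, so that $\E W=1/r$. The substitution $w=1-F_i(z)$ shows
\begin{equation}\label{eq:beta}
\underline\lambda_r=\frac r{(r-1)\,\alpha}\sum_i\E\,I_i(W).
\end{equation}
Jensen's inequality gives $\underline\lambda_r\le\lambda_r$. By concavity, $I_i$ lies above its piecewise linear interpolant at $0$, $1/r$ and $1$:
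\[
I_i(w)\ge I_i(1/r)\left[rw-\frac{r^2}{r-1}\max\{w-1/r,0\}\right].
\]
As $\E\max\{W-1/r,0\}=(1-1/r)^r/r$, the bracket has expectation $1-(1-1/r)^{r-1}\ge1/2$.

(iii) By \eqref{eq:lip}, $w_{i,km}\le\Prob\bigl(\epsilon_i^{(1)}+d\ge\max_{3\le j\le K}\epsilon_i^{(j)}\bigr)$. This tends to zero as $K\to\infty$, because the errors are unbounded above. Since $J_i(0)=0$, for large $K$ we have $A_{km}<1$, uniformly in $Y$ and in the aspired states. Now use \eqref{eq:equil}.

(iv) The standard estimate for the normal tail gives $I(w)\sim\frac w\sigma\sqrt{2\ln(1/w)}$ as $w\to0$. Hence $\lambda_r/\gamma\sim\sqrt{2\ln r}/r$. By \eqref{eq:beta} and Fatou's lemma,
\[
\liminf_{r\to\infty}\frac{\underline\lambda_r}{\lambda_r}
=\liminf_{r\to\infty}\frac{r-1}r\int_0^r\frac{I(x/r)}{I(1/r)}\left(1-\frac xr\right)^{r-2}dx
\ge\int_0^\infty xe^{-x}dx=1.
\]
So also $\underline\lambda_r/\gamma\sim\sqrt{2\ln r}/r$. Both $\lambda_r/\gamma$ and $\underline\lambda_r/\gamma$ depend on $r$ alone. For fixed $c>0$ and $r=\lceil c\gamma\sqrt{2\ln\gamma}\,\rceil$, the numbers $\lambda_r$ and $\underline\lambda_r$ therefore tend to $1/c$. Apply (i) for $c>1$ and (ii) for $c<1$.
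\end{proof}

The quantity $V(K)$ is a maximum over aspired states and payoffs, so a particular instance may have a smaller variety. For general log-concave errors we have not closed the factor of two between (i) and (ii). We end by discussing how the three parts of the model affect the variety.
\begin{itemize}
\item[] {\bf Interaction network.} In the logit case the network enters only through the diameter $d$, and the condition number plays no role. Since $M^{t+1}\Delta_n\subset M^t\Delta_n$, every threshold $\gamma_r$ is nondecreasing in $t$. If $M$ is regular and primitive, then $d\to0$ and all thresholds tend to $K$. A long interaction thus rules out specialization for $K>\gamma$, while full specialization remains possible for $K<\gamma$.
\item[] {\bf Agents.} More agents and smaller errors allow more states. What matters is the upper tail of the errors, through $I_i(1/r)$. The largest variety grows like $\gamma$ for logit agents and like $\gamma\sqrt{2\ln\gamma}$ for probit agents. Disagreement among logit agents does not enlarge the maximum, since the extremal instances have a single aspired state.
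\item[] {\bf Organizations.} With logit agents and a common payoff, entry raises the possible variety only while $K<\gamma$. Beyond that point, an equilibrium consists of one group offering the same state and fewer than $\gamma/2$ specialists. A specialist, that is, an organization with $y_k\ne y_K$, has $s_k\ge L(s_k,s_K)\ge1/\gamma$. Since $s_K\le1/K$, \eqref{eq:L} then gives $s_k\ge\frac1\gamma\ln(K/\gamma)$. The more competitors there are, the larger the share needed to remain different from them.
\end{itemize}

\end{document}
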